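# The optimality condition of Inexact Restoration without derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Derivative-free Inexact Restoration replaces the constraint Jacobian by a matrix of simplex gradients. Its optimality test is known to yield KKT points under the Mangasarian–Fromovitz condition, whereas much weaker conditions suffice with exact derivatives. We determine what the derivative-free test certifies, for bounds and equality constraints with Lipschitz Jacobian, and uniformly poised sample sets in the box. At a feasible point there are only two possibilities. If every combination of the constraints that violates the Mangasarian–Fromovitz condition is locally affine, the test is equivalent to the KKT conditions. Otherwise the point passes the test for every objective function, on suitable sample sets whose poisedness constant depends only on the dimension. This identifies the weakest constraint qualification for the test. The main tool is a Picard-type theorem: near a critical point of a nonconstant function with Lipschitz gradient, uniformly poised simplex gradients meet every line through the origin at a nonzero point. For analytic constraints we also show that the algorithm itself can stop at nonstationary points and, at interior points, we treat generic sample sets and models of higher degree.

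## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega,\quad C(x)=0, \tag{1}$$

where $\Omega=\{x\in\mathbb R^n: L\le x\le U\}$, $L<U$, and $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable but known only through their values.

Inexact Restoration (IR) methods [2] alternate a reduction of infeasibility with a reduction of $f$ on a linearization of the constraints. Their natural optimality test is the Approximate Gradient Projection (AGP) condition [3]. For exact derivatives, Andreani, Martínez, Ramos and Silva [4] found the weakest constraint qualification under which AGP implies the Karush–Kuhn–Tucker (KKT) conditions. It is weaker than both the Mangasarian–Fromovitz (MFCQ) and the constant rank (CRCQ) qualifications. Stronger conclusions for IR were later obtained in [5].

The derivative-free IR method of [6] still uses the true constraint Jacobian. Arouxét, Echebest and Pilotta [1] replaced it by simplex gradients in their algorithm IR-DFO, and a filter method followed in [7]. KKT points are obtained in [1, Theorem 8] under MFCQ. The same hypothesis appears in the recent model-based method of [8] for inequality constraints.

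Is MFCQ only a convenience of the proof? If the Jacobian could be perturbed arbitrarily, its role would be explained by classical stability theory [9] (see Remark 2). But the errors of simplex gradients are dictated by the constraint functions. They preserve every linear relation among the constraints, vanish on affine combinations, and may have a prescribed sign. We have not found this question addressed in the literature.

We answer it in Theorem 3. For a Lipschitz Jacobian and uniformly poised sample sets in $\Omega$, the derivative-free test is exactly the following Fritz John condition: there is $(\lambda_0,\lambda)$ with

$$-\lambda_0\nabla f(\bar x)-C'(\bar x)^T\lambda\in\mathcal N(\bar x),$$

where either $\lambda_0=1$, or $\lambda_0=0$ and $\lambda^TC$ is not affine on any neighborhood of $\bar x$ in $\Omega$. Thus MFCQ can be relaxed by exempting affine combinations of the constraints, and no further, except at points that are KKT for every objective. In particular, CRCQ is not sufficient.

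Versions of MFCQ that exempt linear constraints are classical [10], and the proof of sufficiency is standard. The substance is the converse, which rests on two theorems about the directions taken by simplex gradients. We prove that omitting a direction forces a doubling inequality. We then use that inequality to bound the order of vanishing, as is customary in unique continuation [11].

Section 2 describes the test. Section 3 contains the results on simplex gradients, and Section 4 applies them to problem (1). Section 5 gives examples, and Section 6 concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$th coordinate vector, $P_\pi$ is the projection onto $\pi$, and $\mathcal N(x)$ is the normal cone of $\Omega$ at $x$. For an index set $J$, $x_J$ is the corresponding subvector and $J^c$ is the complement of $J$.

## 2. The optimality test without derivatives

### 2.1. General hypotheses and basic results

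We assume the following throughout, except in Example 4.

**(A1)** $\Omega$ is a compact box with nonempty interior and $f$ is continuously differentiable.

**(A2)** $\|C'(x)-C'(z)\|\le L_1\|x-z\|$ for all $x,z\in\Omega$.

A *sample set* is an affinely independent set $Y=\{y,z^1,\dots,z^n\}$ with a designated *center* $y$. Put

$$S=[z^1-y\ \cdots\ z^n-y],\qquad \Delta(Y)=\max_i\|z^i-y\|,\qquad \Lambda(Y)=\Delta(Y)\|S^{-1}\|.$$

A family of sample sets is *uniformly poised* if $\Lambda$ is bounded on it. The *simplex gradient* $\nabla_Y\varphi$ is the gradient of the affine interpolant of $\varphi$ on $Y$. Let $A_Y$ be the matrix with rows $(\nabla_YC_j)^T$, and let

$$\pi(Y)=\{z\in\Omega: A_Y(z-y)=0\}.$$

For $Y\subset\Omega$, the usual Taylor estimate [12, Chapter 2] gives

$$\|A_Y-C'(y)\|\le \tfrac12\sqrt n\,L_1\Lambda(Y)\Delta(Y). \tag{2}$$

We will control poisedness through $V(Y)=|\det S|/(\operatorname{diam}Y)^n$. Neither $V(Y)$ nor $\nabla_Y\varphi$ depends on which point is the center. The matrix $S/\Delta(Y)$ has norm at most $\sqrt n$ and determinant at least $V(Y)$ in absolute value. Hence

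$$\Lambda(Y)\le n^{n/2}/V(Y). \tag{3}$$

Given $g\in\mathbb R^n$, let $d=d(Y,g)=P_{\pi(Y)}(y-g)-y$. This vector satisfies $(g+d)^T(z-y-d)\ge0$ for all $z\in\pi(Y)$. Therefore

$$\|d\|^2\le-g^Td,\qquad -g^T(z-y)\le\|d\|\,(\|g\|+\|z-y\|)\quad\text{for } z\in\pi(Y). \tag{4}$$

In particular, $d=0$ if and only if $y$ minimizes $g^Tz$ on $\pi(Y)$.

### 2.2. The test and the constraint qualification

At iteration $k$, IR-DFO computes a restored point $y^k$, which equals the iterate $x^k$ when the latter is feasible. It builds a sample set $Y_k$ centered at $y^k$ with radius at most $r_k$, where $r_k\to0$ is prescribed. It then searches $\pi(Y_k)$ for a lower value of $f$, and takes $x^{k+1}=y^k$ if none is found. It declares finite convergence if, in that situation, $x^k$ is feasible, the projected simplex gradient of $f$ vanishes, and $r_k$ is below a tolerance.

**Definition 1.** A feasible point $\bar x$ satisfies the *derivative-free AGP condition* (DF-AGP) if there are uniformly poised sample sets $Y_k\subset\Omega$, with centers $y^k\to\bar x$ and $\Delta(Y_k)\to0$, such that

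$$d(Y_k,\nabla f(\bar x))\to0.$$

Projections are nonexpansive, so $\nabla f(\bar x)$ may be replaced by any sequence converging to it, such as simplex gradients of $f$. When the samples lie in $\Omega$, DF-AGP is the property of a limit point that [1, Theorem 7] provides and [1, Theorem 8] uses.

Recall that a feasible $\bar x$ is a *KKT point* if $-\nabla f(\bar x)-C'(\bar x)^T\lambda\in\mathcal N(\bar x)$ for some $\lambda$.

**Definition 2.** Let $\bar x$ be feasible. A vector $\lambda\in\mathbb R^m$ is *abnormal* if $-C'(\bar x)^T\lambda\in\mathcal N(\bar x)$. It is *affine* if $\lambda^TC$ is affine on some neighborhood of $\bar x$ in $\Omega$. The *affine Mangasarian–Fromovitz condition* (AMF) holds at $\bar x$ if every abnormal vector is affine.

MFCQ says that the only abnormal vector is zero, so it implies AMF. Repeating an equation destroys MFCQ but preserves AMF. At an interior point, AMF says that every linear dependence among the gradients $\nabla C_j(\bar x)$ is a linear dependence among the functions $C_j$ near $\bar x$.

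## 3. Directions of simplex gradients near a critical point

Fix $I\subset\{1,\dots,n\}$ and put

$$Q_r=\{x\in[-r,r]^n: x_i\ge0\ \text{for } i\in I\}.$$

Note that $[0,r]^n\subset Q_r$. In this section $\rho>0$ is fixed, and we assume:

**Hypothesis H.** The function $\phi:Q_\rho\to\mathbb R$ is continuous, is not identically zero, and satisfies $\phi(x)=O(\|x\|^2)$ as $x\to0$.

We write

$$\omega(r)=\max_{Q_r}|\phi|,\qquad K=480^2n,\qquad \gamma_n=(16\sqrt n\,K)^{-n}.$$

The constants have not been optimized.

**Lemma 1.** *Under Hypothesis H there is $r\in(0,\rho/K]$ such that $\omega(Kr)>K^{3/2}\omega(r)$.*

**Proof.** Otherwise $\omega(K^{-j}\rho)\ge K^{-3j/2}\omega(\rho)$ for all $j\ge1$. Since $\omega(\rho)>0$, this contradicts $\omega(r)=O(r^2)$. ∎

### 3.1. Prescribing a line

**Theorem 1.** *Under Hypothesis H, for every unit vector $w$ there is a sample set $Y\subset Q_\rho$ with $V(Y)\ge\gamma_n$ and $\nabla_Y\phi=bw$ for some $b\neq0$.*

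**Proof.** Take $r$ from Lemma 1 and $x\in Q_{Kr}$ with $|\phi(x)|>K^{3/2}\omega(r)$. One of the two points $a=(r/2,\dots,r/2)\pm(r/4)w$ satisfies $|\eta|\ge r/4$, where $\eta=w^T(x-a)$. The ball of radius $r/4$ about $a$ lies in $Q_r$, and $\|x-a\|\le2\sqrt nKr$. Define

$$b=\frac{\phi(x)-\phi(a)}{\eta}\ne0,\qquad \tau=\frac{2\omega(r)}{|b|}.$$

Since $K^{3/2}-1\ge64\sqrt nK$,

$$\tau\le\frac{2|\eta|}{K^{3/2}-1}\le\frac{|\eta|}{32\sqrt nK}\le\frac r{16}. \tag{5}$$

Choose an orthonormal basis $u^1,\dots,u^{n-1}$ of $w^\perp$ with $x-a=\xi u^1+\eta w$. (If $n=1$, omit the terms involving the $u^i$.) For $|s|\le\tau$ the point $a+(r/8)u^i+sw$ lies in $Q_r$. Its $\phi$-value therefore differs from $\phi(a)$ by at most $2\omega(r)=|b|\tau$. By the intermediate value theorem there is $s_i\in[-\tau,\tau]$ such that

$$z^i=a+(r/8)u^i+s_iw\quad\text{satisfies}\quad\phi(z^i)=\phi(a)+bs_i.$$

The affine function $\phi(a)+bw^T(z-a)$ thus interpolates $\phi$ on $Y=\{a,z^1,\dots,z^{n-1},x\}$.

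By (5), $|\xi s_1|\le r|\eta|/16$. Hence

$$|\det S|=(r/8)^{n-1}\,|\eta-8\xi s_1/r|\ge(r/8)^{n-1}|\eta|/2\ge(r/8)^n.$$

As $\operatorname{diam}Y\le2\sqrt nKr$, we obtain $V(Y)\ge\gamma_n$. ∎

### 3.2. Prescribing a half-plane

Active bounds will require control of the sign of $b$, and a center lying on a given face. In exchange, the component of the simplex gradient normal to that face may be left free.

In this subsection $n\ge2$, $n\in I$, and $w$ is a unit vector with $w_n=0$. Write

$$D(a,R)=\{z: z_n=a_n,\ \|z-a\|\le R\}.$$

**Lemma 2.** *Let $a,x\in Q_\rho$ with $a_n\ne x_n$, and let $t,R>0$. Suppose that $D(a,R)\subset Q_\rho$, that $|\phi|\le\mu$ on $D(a,R)$, and that both points*

$$q_\pm=a+t(x-a)\pm(R/2)w$$

*lie in $Q_\rho$. Then at least one of the following holds.*

*(i)* $\ t|\phi(x)|\le\max\{|\phi(q_+)|,|\phi(q_-)|\}+(|1-t|+2)\mu$.

*(ii) There is a sample set $Y\subset\{x,q_+,q_-\}\cup D(a,R)$, containing $a$ and $x$, such that $|\det S|=(R/2)^{n-1}|x_n-a_n|$ and $\nabla_Y\phi=bw+\tau e_n$ with $b>0$, $\tau\in\mathbb R$.*

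**Proof.** Suppose (i) fails, so that $\phi(x)\neq0$. Put $\sigma=-\operatorname{sign}\phi(x)$, $q=q_\sigma$, and

$$b=\frac{2\sigma}{R}\big[\phi(q)-(1-t)\phi(a)-t\phi(x)\big].$$

The failure of (i) gives $b>4\mu/R\ge0$. Since $x_n\ne a_n$, we can choose $\tau$ so that

$$\ell(z)=\phi(a)+(bw+\tau e_n)^T(z-a)$$

agrees with $\phi$ at $x$. By the definition of $b$, it also agrees with $\phi$ at $q$.

Let $u^1,\dots,u^{n-2}$ be an orthonormal basis of $\{w,e_n\}^\perp$. The segment $\{a+(R/2)u^i+sw:|s|\le R/2\}$ lies in $D(a,R)$, and on it $\phi-\ell=\phi-\phi(a)-bs$. Since $bR/2>2\mu$, this difference vanishes at some point $z^i$ of the segment. So $\ell$ interpolates $\phi$ on $Y=\{a,x,q,z^1,\dots,z^{n-2}\}$.

Column operations reduce the edge matrix at $a$ to one with columns $(x_n-a_n)e_n$, $\sigma(R/2)w$ and $(R/2)u^i$. This gives the determinant. ∎

**Theorem 2.** *Under Hypothesis H there is a sample set $Y\subset Q_\rho$, with center in $\{x_n=0\}$, such that $V(Y)\ge\gamma_n$ and $\nabla_Y\phi=bw+\tau e_n$ for some $b>0$ and $\tau\in\mathbb R$.*

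**Proof.** Suppose there is no such set. Take $r$ from Lemma 1 and put $M=\omega(Kr)$ and $\mu=32K\omega(r)$.

*Step 1. We show that $|\phi(x)|\le\mu$ whenever $x\in Q_{Kr}$ and either $x_n=0$ or $x_n\ge r$.*

Let $a=(r/2,\dots,r/2,a_n)$, with $a_n=r/2$ if $x_n=0$, and $a_n=0$ if $x_n\ge r$. Apply Lemma 2 with $R=r/2$ and $t=1/(8K)$. Since $\|t(x-a)\|_\infty\le r/4$ and $0\le(1-t)a_n+tx_n\le r$, the disc and the points $q_\pm$ lie in $[0,r]^n$.

A set as in (ii) would have a point in $\{x_n=0\}$, determinant at least $(r/4)^n$, and diameter at most $2\sqrt nKr$. It would satisfy the theorem. Hence (i) holds, with $\omega(r)$ as the bound on the disc. This gives $|\phi(x)|/(8K)\le4\omega(r)$, as claimed.

*Step 2. We show that $M\le15\mu$.*

Take $x\in Q_{Kr}$ with $|\phi(x)|=M$. By Step 1 we may assume that $h=x_n$ lies in $(0,r)$. Every side of $Q_{Kr}$ is longer than $4h$. We can therefore choose $a$, with $a_n=0$ and $a_i=x_i\pm h$ for $i<n$, so that

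$$W=\{z:\ |z_i-a_i|\le h\ \ (i<n),\quad 0\le z_n\le2h\}\subset Q_{Kr}.$$

By Step 1, $|\phi|\le\mu$ on the bottom face of $W$.

We apply Lemma 2 twice, with all points and discs inside $W$. In both applications a set as in (ii) would have a point in $\{x_n=0\}$, determinant at least $(h/8)^n$, and diameter at most $2\sqrt nh$. So (i) holds both times.

First use $a$ and $x$, with $t=1/2$ and $R=h/2$. We obtain a point $q$ with $q_n=h/2$, $|q_i-a_i|\le3h/4$ for $i<n$, and

$$M/2\le|\phi(q)|+5\mu/2.$$

Next use $(q_1,\dots,q_{n-1},0)$ and $q$ in the roles of $a$ and $x$, with $t=4$ and $R=h/4$. The new points $q_\pm$ lie in the top face of $W$, where $|\phi|\le M$. Hence

$$4|\phi(q)|\le M+5\mu.$$

The two inequalities give $2M\le M+15\mu$, which proves Step 2.

Thus $\omega(Kr)\le480K\omega(r)\le K^{3/2}\omega(r)$, contrary to the choice of $r$. ∎

## 4. Optimality results

Let $\bar x$ be feasible and put $g=\nabla f(\bar x)$. After a translation and reflections of coordinates, $\bar x=0$ and the active bounds are $x_i\ge0$, $i\in I$. Then $\Omega\cap[-\rho,\rho]^n=Q_\rho$ for small $\rho$. The cone $-\mathcal N(0)$ consists of the nonnegative vectors supported in $I$.

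### 4.1. Characterization of the test

Given an abnormal $\lambda$, we write

$$c=C'(0)^T\lambda,\qquad J=\{j:c_j>0\}\subset I,\qquad \phi(x)=\lambda^TC(x)-c^Tx. \tag{6}$$

Suppose that $0$ is not a KKT point. Then $g_{J^c}\ne0$, since otherwise $g+\theta c\in-\mathcal N(0)$ for large $\theta$. In this case we define a unit vector $w$ by

$$w_{J^c}=-g_{J^c}/\|g_{J^c}\|,\qquad w_J=0. \tag{7}$$

**Lemma 3.** *Suppose that $0$ is not a KKT point. Let $Y_k\subset\Omega$ be uniformly poised sample sets shrinking to $0$, such that*

$$y^k_J=0,\qquad(\nabla_{Y_k}\phi)_{J^c}=b_kw_{J^c},\qquad b_k\ne0.$$

*If $J\ne\emptyset$, assume also that $b_k>0$. Then $d(Y_k,g)=0$ for all large $k$.*

**Proof.** Put $u^k=\nabla_{Y_k}\phi$, so that $A_{Y_k}^T\lambda=c+u^k$. By (2), $u^k\to0$, and hence $b_k\to0$. Let $\theta_k=\|g_{J^c}\|/b_k$ and

$$v^k=g+\theta_kA_{Y_k}^T\lambda.$$

Then $v^k_{J^c}=0$. If $J\ne\emptyset$, then $\theta_k\to+\infty$, so $v^k_J=g_J+\theta_k(c_J+u^k_J)$ is positive for large $k$. For $z\in\pi(Y_k)$ it follows that

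$$g^T(z-y^k)=(v^k)^T(z-y^k)=(v_J^k)^Tz_J\ge0.$$

So $y^k$ minimizes $g^Tz$ on $\pi(Y_k)$. ∎

**Theorem 3.** *Assume (A1) and (A2), and let $\bar x$ be feasible.*

*(a) If AMF holds at $\bar x$, then $\bar x$ satisfies DF-AGP if and only if it is a KKT point.*

*(b) If AMF fails at $\bar x$, then $\bar x$ satisfies DF-AGP for every $f$. The sample sets can be chosen with $\Lambda(Y_k)\le\Lambda_n$, a constant depending only on $n$. If $\bar x$ is not a KKT point, they can also be chosen with $d(Y_k,\nabla f(\bar x))=0$ for all $k$.*

**Proof.** *KKT points always satisfy DF-AGP.* Let $\lambda$ be a KKT multiplier, and take $Y_k=\{0,h_ke_1,\dots,h_ke_n\}$ with $h_k\downarrow0$. Then $\Lambda(Y_k)=1$. The vector $d^k=d(Y_k,g)$ lies in $\Omega$, so $(g+C'(0)^T\lambda)^Td^k\ge0$. Since $A_{Y_k}d^k=0$, (4) gives

$$\|d^k\|^2\le-(g+A_{Y_k}^T\lambda)^Td^k\le\|A_{Y_k}-C'(0)\|\,\|\lambda\|\,\|d^k\|.$$

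By (2), $d^k\to0$.

*Part (a).* Let $Y_k$ be as in Definition 1, and write $A_k=A_{Y_k}$ and $d^k=d(Y_k,g)$. The optimality conditions for projection onto a polyhedron give $\lambda^k$ with

$$-g-d^k-A_k^T\lambda^k\in\mathcal N(y^k+d^k)\subset\mathcal N(0).$$

The inclusion holds for large $k$ because $y^k+d^k\to0$.

The affine vectors form a subspace $E$ of $\mathbb R^m$. Choosing a basis of $E$, we find one neighborhood on which all the corresponding combinations are affine. Thus $A_k^T\lambda=C'(0)^T\lambda$ for all $\lambda\in E$ and all large $k$. Let $\mu^k$ be the projection of $\lambda^k$ onto $E^\perp$. Then

$$-g-d^k-A_k^T\mu^k\in G:=C'(0)^TE+\mathcal N(0). \tag{8}$$

The cone $G$ is finitely generated, hence closed. Also $A_k\to C'(0)$ by (2).

Suppose that $\|\mu^k\|\to\infty$. Dividing (8) by $\|\mu^k\|$ and passing to a subsequence, we obtain a unit vector $\mu\in E^\perp$ with $-C'(0)^T\mu\in G$. Then $\mu+\lambda$ is abnormal for some $\lambda\in E$, but does not belong to $E$. This contradicts AMF. So $\{\mu^k\}$ has a convergent subsequence, and the limit of (8) is the KKT condition.

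*Part (b).* By the first paragraph we may assume that $0$ is not a KKT point. Let $\lambda$ be abnormal and not affine, and use (6) and (7). By (A2), $\phi(x)=O(\|x\|^2)$. Moreover $\phi$ does not vanish identically on any $Q_\rho$. So Hypothesis H holds for all small $\rho$.

It suffices to find, in each such $Q_\rho$, a set $Y$ with $V(Y)\ge\gamma_n(4n)^{-n}$ that meets the conditions of Lemma 3 on the center and the simplex gradient. Letting $\rho\to0$ and using (3) then proves (b), with $\Lambda_n=n^{n/2}(4n)^n/\gamma_n$.

If $J=\emptyset$, Theorem 1 provides $Y$.

Let $J\ne\emptyset$. Choose $\hat x\in Q_\rho$ with $\phi(\hat x)\ne0$. Write $\hat x_J=\hat sv$, where $v\ge0$, $\|v\|_\infty=1$ and $0\le\hat s\le\rho$. Fix $j_0\in J$ with $v_{j_0}=1$. Put $n'=|J^c|+1\ge2$, and define $\iota:\mathbb R^{n'}\to\mathbb R^n$ by

$$\iota(\xi,s)_{J^c}=\xi,\qquad\iota(\xi,s)_J=sv.$$

The function $\phi\circ\iota$ satisfies Hypothesis H on the box $\iota^{-1}(Q_\rho)$. This box has the form used in Section 3.2. Theorem 2 gives a set $Y'$ in it, with center $y'$ in $\{s=0\}$, such that

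$$V(Y')\ge\gamma_{n'},\qquad\nabla_{Y'}(\phi\circ\iota)=(bw_{J^c},\tau),\qquad b>0.$$

Let $\delta=\operatorname{diam}Y'$, $\delta'=\delta/(2\sqrt n)\le\rho$ and $y=\iota(y')$, so that $y_J=0$. Define

$$Y=\iota(Y')\cup\{y+\delta'e_j: j\in J\setminus\{j_0\}\}\subset Q_\rho.$$

Because $v_{j_0}=1$, the edge matrices of $Y$ and $Y'$ satisfy $|\det S|=|\det S'|\,(\delta')^{n-n'}$. Also $\operatorname{diam}Y\le2\sqrt n\,\delta$. Hence $V(Y)\ge\gamma_{n'}(4n)^{-n}\ge\gamma_n(4n)^{-n}$.

Finally, the interpolant of $\phi$ on $Y$, composed with $\iota$, interpolates $\phi\circ\iota$ on $Y'$. Therefore $(\nabla_Y\phi)_{J^c}=bw_{J^c}$, as required. ∎

**Corollary 1.** *Under (A1) and (A2), DF-AGP at a feasible point $\bar x$ implies KKT for every objective function if and only if either AMF holds at $\bar x$, or the tangent cone of $\Omega$ at $\bar x$ meets $\ker C'(\bar x)$ only at zero.*

**Proof.** By Farkas' lemma, the second alternative says precisely that $\bar x$ is a KKT point for every $f$. Now apply Theorem 3. ∎

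**Remark 1.** Allowing samples outside $\Omega$ does not affect part (b). Part (a) keeps the same proof if (A2) and the word "affine" refer to a full neighborhood of $\bar x$. For analytic $C$ the two meanings of "affine" coincide.

**Remark 2.** With arbitrary matrices $A_k\to C'(\bar x)$ the converse would be immediate. For any abnormal $\lambda\ne0$, the choice $A_k=C'(\bar x)-\lambda g^T/k$ makes $\bar x$ a minimizer of the linearized problem. Theorem 3 shows that interpolation errors have the same effect unless $\lambda$ is affine.

### 4.2. Finite termination at nonstationary points

Theorem 3 concerns the test, and does not assert that IR-DFO generates the centers used in its proof. For analytic constraints the center can be kept at $\bar x$, at the price of a poisedness constant that depends on the data. This gives a statement about the algorithm.

The *initial form* of a nonzero analytic function is the first nonzero homogeneous term of its Taylor series at $0$.

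**Theorem 4.** *Let $C$ be real analytic near a feasible point $\bar x$ at which AMF fails. Let $f$ be any affine function for which $\bar x$ is not a KKT point. Then there is a uniformly poised choice of sample sets in $\Omega$ with which IR-DFO, started at $\bar x$, never moves and declares finite convergence.*

**Proof.** Use (6) and (7) with an abnormal $\lambda$ that is not affine. Let $H$ be the initial form of $\phi$, of degree $\nu\ge2$. Then $\phi_h(z)=h^{-\nu}\phi(hz)$ tends to $H(z)$ locally uniformly as $h\downarrow0$.

Choose $v$ with positive coordinates such that $H(v)\ne0$ and $w^Tv\ne0$. If $J=\emptyset$, let $u=\pm w$. Otherwise let $u=w+\tau e_j$ with $j\in J$. Choose the sign, or $\tau$, so that $H(v)\,u^Tv>0$. Take linearly independent vectors $v^1,\dots,v^n$ with positive coordinates, so close to $v$ that $H(v^i)\,u^Tv^i>0$.

The function $s\mapsto s^\nu H(v^i)-s\,u^Tv^i$ changes sign at some $s_i>0$. So for small $h$ there are $s_i(h)\to s_i$ with

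$$\phi_h(s_i(h)v^i)=s_i(h)\,u^Tv^i.$$

The sets $Y_h=\{0,hs_1(h)v^1,\dots,hs_n(h)v^n\}$ lie in $\Omega$, are uniformly poised, and satisfy $\nabla_{Y_h}\phi=h^{\nu-1}u$. By Lemma 3, $0$ minimizes $f$ on $\pi(Y_h)$ for all small $h$.

At iteration $k$, use $Y_h$ with $h$ small enough for this to hold and for $\Delta(Y_h)\le r_k$. Every simplex gradient of the affine function $f$ equals $g$, so the projected direction is zero. No point of $\pi(Y_h)$ improves $f$. The iterate therefore stays at $\bar x$, and the algorithm stops once $r_k$ is below its tolerance. ∎

### 4.3. Generic sample sets and models of higher degree

The preceding sample sets were adapted to $f$. We now describe what happens without such adaptation. In this subsection $\bar x=0$ is interior to $\Omega$, and $C$ is real analytic near $0$.

Let $\ell$ be the dimension of the span of the functions $C_1,\dots,C_m$ near $0$. Then $\ell\ge\operatorname{rank}C'(0)$, with equality exactly when AMF holds.

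**Proposition 1.** *For $S=[s^1\cdots s^n]$ put $Y_h=\{0,hs^1,\dots,hs^n\}$. For almost every $S$, as $h\downarrow0$, the spaces $\ker A_{Y_h}$ converge to a subspace $T_S\subset\ker C'(0)$ of dimension $\max\{n-\ell,0\}$. Moreover:*

*(a) If $\ell\ge n$, then for almost every $S$ we have $\pi(Y_h)=\{0\}$ for all small $h$.*

*(b) If $\ell<n$ and $0$ is not a KKT point for a given $f$, then $\liminf_{h\downarrow0}\|d(Y_h,g)\|>0$ for almost every $S$.*

**Proof.** Filter the span by order of vanishing at $0$, and choose a basis of each successive quotient. This gives a basis $\varphi_1,\dots,\varphi_\ell$ with linearly independent initial forms $H_j$, of degrees $\nu_j\ge1$.

By this independence, the vectors $(H_j(s))_j$, $s\in\mathbb R^n$, span $\mathbb R^\ell$. So some maximal minor of the $\ell\times n$ matrix $[H_j(s^i)]$ is a nonzero polynomial in $S$. That matrix therefore has rank $\min\{n,\ell\}$ for almost every $S$.

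The matrix with rows $h^{1-\nu_j}(\nabla_{Y_h}\varphi_j)^T$ has the same kernel as $A_{Y_h}$, and converges to $[H_j(s^i)]S^{-1}$. The limit has maximal rank, so the kernels converge to its kernel $T_S$. By (2), $T_S\subset\ker C'(0)$. This proves the first assertion and (a).

In (b), $g$ is not in the range of $C'(0)^T$. Hence the polynomials $H_1,\dots,H_\ell,g^Tx$ are linearly independent. Applying the same rank argument to them shows that $P_{T_S}g\ne0$ for almost every $S$. If $d(Y_h,g)$ tended to zero along a sequence, the bounds would eventually be inactive. Along that sequence $d(Y_h,g)=-P_{\ker A_{Y_h}}g\to-P_{T_S}g$, a contradiction. ∎

Raising the degree of the models does not remove the obstruction. Let $\mathcal P_p$ be the space of polynomials of degree at most $p$, and let $N=\dim\mathcal P_p$. A set of $N$ points is *poised* if interpolation from $\mathcal P_p$ on it is uniquely solvable.

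**Theorem 5.** *In the setting of this subsection, let $p\ge1$. Suppose that $C'(0)^T\lambda=0$ and that $\lambda^TC$ does not coincide near $0$ with an element of $\mathcal P_p$. For every $g\ne0$ there are sets $Z_h\ni0$, converging to a poised set as $h\downarrow0$, with the following property. For all small $h$, the Jacobian $A_h$ at $0$ of the degree-$p$ interpolant of $C$ on $hZ_h$ satisfies $g\perp\ker A_h$.*

**Proof.** Write $\lambda^TC=T+\psi$, where $T$ is the Taylor polynomial of degree $p$. Then $\nabla T(0)=0$, and $\psi$ has an initial form $H$ of degree $\nu>p$. Put

$$m_0(z)=\prod_{j=0}^{p-1}(g^Tz-j).$$

The gradient of $m_0$ is a nonzero multiple of $g$ at every zero of $m_0$, including the origin.

An element of $\mathcal P_p$ that vanishes on these $p$ hyperplanes is a multiple of $m_0$. We can therefore choose zeros $z^0=0,z^1,\dots,z^{N-2}$ of $m_0$ whose evaluation functionals on $\mathcal P_p$ are independent. For $\zeta=(\zeta^0,\dots,\zeta^{N-2})$, let $F_\zeta(x)$ be the interpolation determinant of the points $\zeta^0,\dots,\zeta^{N-2},x$. Then $F_\zeta\in\mathcal P_p$, and $F_z=\kappa m_0$ with $\kappa\ne0$.

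Choose $v$ with $H(v)\ne0$ and $g^Tv\ne0$. Since $\nu>p$, the number $b=H(tv)/m_0(tv)$ tends to infinity in absolute value as $t\to\infty$. For large $t$, the implicit function theorem gives a simple zero $\zeta^i$ of $m_0-H/b$ on each line $z^i+\mathbb Rg$, with $\zeta^i\to z^i$ and $\zeta^0=0$. Consequently $F_\zeta\to\kappa m_0$, and

$$t^{-p}F_\zeta(tv)\to\kappa(g^Tv)^p\ne0.$$

Fix $t$ so large that $\{\zeta^0,\dots,\zeta^{N-2},tv\}$ is poised.

Now $\psi_h(z)=h^{-\nu}\psi(hz)$ tends to $H$ locally uniformly. Hence $b(h)=\psi_h(tv)/m_0(tv)\to b\ne0$. The simple zeros persist as zeros $\zeta^i(h)\to\zeta^i$ of $m_0-\psi_h/b(h)$, with $\zeta^0(h)=0$. Let $Z_h$ consist of these points and $tv$.

The interpolant of $\lambda^TC$ on $hZ_h$ is $T(x)+h^\nu b(h)\,m_0(x/h)$. Its gradient at $0$, which is $A_h^T\lambda$, is a nonzero multiple of $g$. ∎

## 5. Examples

The first three examples exhibit the failure. The last two show the limits of Theorem 3.

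**Example 1 (constant rank and forward differences).** Let $\Omega=[-1,1]^2$, $s=x_1-x_2$ and $C(x)=(s,\ s+s^2)$. Near the feasible diagonal the two gradients are nonzero and parallel, so CRCQ holds at interior feasible points.

The implementation in [1] starts with forward coordinate differences. With step $h$, at any center, these give

$$A_Y=\begin{pmatrix}1&-1\\1+2s+h&-1-2s+h\end{pmatrix},\qquad\det A_Y=2h.$$

Thus $\pi(Y)$ is a single point, however small $h$ is. With these sample sets the Optimization phase can never move, whatever the objective.

For the equivalent system $C=(s,e^s-1)$, Theorem 5 applies at interior feasible points for every degree $p$.

**Example 2 (projection matrices).** Consider $X^2-X=0$ for symmetric matrices of order $q$, with entries in $[-2,2]$. This constraint arises in the IR approach to electronic structure calculations [13]. There are $n=q(q+1)/2$ variables and $n$ linearly independent equations, so $\ell=n$.

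At a projection of rank $k$ the true Jacobian has a kernel of dimension $k(q-k)$. By Proposition 1, almost every simplex shape, once sufficiently shrunk, reduces $\pi(Y)$ to its center.

**Example 3 (complementarity).** Let $\Omega=[0,1]^2$ and $C(x)=x_1x_2$. Every feasible point minimizes $C$ on $\Omega$, so $\lambda=1$ is abnormal, and it is not affine. Every feasible point therefore satisfies DF-AGP for every $f$.

In contrast, the exact test rejects $\bar x=(1/2,0)$ for $f=-x_1$. For $y\in\Omega$ near $\bar x$, the exact linearization contains $y+\frac14(1,-y_2/y_1)$. The second inequality in (4) keeps the projected gradient away from zero.

**Example 4 (continuous differentiability is not enough).** Let $\Omega=[-1/4,1/4]^2$ and

$$C(x)=\int_0^{x_1}\kappa(s)\,ds,\qquad\kappa(s)=\frac1{\log(1/|s|)},\qquad\kappa(0)=0.$$

Then $C$ is $C^1$, $C'(0)=0$, and AMF fails at $0$.

For a sample set near $0$ with center $y$ and radius $\Delta$, put $\rho=|y_1|+\Delta$. For $0<|s|\le\rho$,

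$$0\le1-\kappa(s)/\kappa(\rho)\le\kappa(\rho)\log(\rho/|s|).$$

The integral of $\log(\rho/|s|)$ over $[y_1-\Delta,y_1+\Delta]$ is at most $6\Delta$. Indeed, if $|y_1|\ge2\Delta$ the integrand is at most $\log3$. Otherwise the integral is at most $2\rho\le6\Delta$. It follows that

$$\|\nabla_YC/\kappa(\rho)-e_1\|\le6\sqrt2\,\Lambda(Y)\,\kappa(\rho).$$

Along uniformly poised sets shrinking to $0$, the kernel of $A_Y$ therefore tends to $\mathbb Re_2$. So DF-AGP holds at $0$ exactly when $\partial f(0)/\partial x_2=0$. This condition is neither KKT nor automatic, so Theorem 3 fails without (A2).

**Example 5 (orthogonal sample sets are not enough).** Let $\Omega=[0,1]^2$, $C(x)=x_2-x_1^3$, $f=-x_1$ and $\bar x=0$. AMF fails, so DF-AGP holds.

Suppose, however, that $\Lambda(Y)=1$. Then $S/\Delta$ is orthogonal, and $a=\nabla_Y(x_1^3)$ satisfies

$$a_1=\Delta^{-2}\sum_i\big((z^i_1)^3-y_1^3\big)(z^i_1-y_1)>0.$$

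As $Y$ shrinks to $0$ we have $a\to0$. Eventually $\pi(Y)$ contains $y+\frac12(1,a_1/(1-a_2))$, and by (4) the test fails along these sets. Thus $\Lambda_n$ cannot be replaced by $1$ in Theorem 3(b).

## 6. Conclusions

We have characterized the optimality test of derivative-free Inexact Restoration for constraints with Lipschitz Jacobian and uniformly poised sample sets in the box. At each feasible point the test is either equivalent to the KKT conditions or can be passed by every objective. The first case includes all points at which the failure of MFCQ is confined to affine combinations of the constraints. Outside that case, error bounds and uniform poisedness cannot certify stationarity, even under constant rank. A guarantee must then restrict the sample sets further or change the set used in the Optimization phase.

Two questions remain open. One is the best value of $\Lambda_n$, for which our bound is very large. The other is the corresponding characterization for a fixed family of sample sets, such as coordinate differences. Examples 1 and 5 show that such a family can fail under CRCQ, and can also reject points that general sample sets accept.
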